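# When Talk Moves the Norm: Limits to Uniqueness, Identification and Estimation under a CES Social Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Chadha (2026) evaluates a CES social norm at agents' beliefs in a logit network game and gives conditions for a unique equilibrium, point identification and root-$N$ estimation. These results assume that agents know nothing about their neighbours' shocks. We let an informed sender with a stake in adoption send private, unverifiable messages. Choices remain independent in every equilibrium. For positive peer effects, we characterise the equilibrium choice probabilities exactly, on every network and for every curvature $\beta$. Among continuous, monotone, homogeneous and normalised norms, only weighted averages are immune to such talk.

Two limits follow if the equilibrium may vary with covariates. First, on any network, data from the original model with positive peer coefficients and adoption probabilities between 10% and 25% are reproduced exactly by every $\beta\le-1.5$. Second, with Gaussian covariates, bounded degrees and $1<\beta<\infty$, no estimator of $\beta$ converges uniformly faster than $\exp(-\gamma\sqrt{2\log N})$, where $\gamma$ is the standard deviation of intrinsic utility. This is slower than every power of $N$. The rate is attained when peer effects are moderate and a fixed share of agents live in three-agent lines.

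**Keywords**: Peer Effects, Social Norms, Cheap Talk, Partial Identification, Minimax Rates

## 1 Introduction

Households seldom decide on a loan or a new technology without hearing something about what others intend to do. Much of what they hear comes from interested parties, such as a lender's field officer or a rival moneylender. The econometrician observes none of it. Structural models of peer effects usually assume it away and let beliefs depend on public information alone.

Chadha (2026) uses this assumption to bring the constant elasticity of substitution (CES) norm of Boucher et al. (2024) to binary choices. An agent's norm is a power mean, with exponent $\beta$, of the probabilities she assigns to each neighbour adopting. In microfinance data, the pooled estimate of this norm is close to the maximum, which changes whom a planner should subsidise.

Because the norm is a non-linear function of beliefs, information can move it. Take an agent with two neighbours who adopt independently with probability $0.2$. An officer who knows their intentions names one of them. He names the adopter if there is exactly one, and tosses a coin otherwise. After either message, the agent assigns probability $0.36$ to the named neighbour and $0.04$ to the other.

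The maximum norm has risen from $0.2$ to $0.36$, the minimum norm has fallen to $0.04$, and the average has not moved. Moreover, each norm takes the same value after both messages. The officer therefore has no reason to deviate, and the agent's choice stays independent of her neighbours' choices.

This paper determines exactly how much such talk can do, and so how far the results of Chadha (2026) extend beyond their information assumption. The independence in the example holds in every equilibrium, because the sender's incentives force it. The only effect of talk on the distribution of choices is to replace each agent's norm by a point of an interval, which we compute. The interval collapses only when $\beta=1$ or the agent has one neighbour. Every non-linear CES norm therefore yields a continuum of equilibria once some agent has two neighbours, however small the positive peer effects are.

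We then consider an econometrician who does not know which equilibrium is played at each value of the covariates. When adoption probabilities lie in a suitable range, a min-leaning norm with talk reproduces the entire distribution generated by a max-leaning norm without it. This happens in designs that meet all of Chadha's identification conditions.

Our main lower bound concerns Gaussian covariates, whose full support might be expected to solve the problem. For finite $\beta>1$ and bounded degrees, no estimator improves on the rate $\exp(-\gamma\sqrt{2\log N})$, even if every other parameter is known. We attain this rate under moderate peer effects on networks with many three-agent lines.

Section 2 reviews related work. Section 3 sets out the game and its equilibria. Sections 4, 5 and 6 treat identification, estimation and targeting, and Section 7 concludes.

## 2 Related Literature

The model descends from the binary-choice games of Brock and Durlauf (2001), Lee et al. (2014) and Lambotte (2025), all of which use a linear norm. Boucher et al. (2024) introduce the CES norm for continuous actions. Tchuente (2026) studies general aggregators and gives a uniqueness condition for binary choices. The closest paper is Chadha (2026). We do not dispute its theorems under their own assumptions.

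A second literature weakens assumptions on information. Bergemann and Morris (2013) show that unknown information can remove point identification in games. Grieco (2014) and Magnolfi and Roncoroni (2023) develop inference for discrete games with flexible information, and Canen et al. (2020) study networks in which agents observe their neighbours. Agents in these papers maximise expected utility. Our mechanism relies on payoffs that are non-linear in beliefs. It lets information shift an incentive by a constant, and it disappears under the linear norm.

Our tools come from cheap talk with state-independent preferences. Chakraborty and Harbaugh (2010) show that a sender with convex preferences gains from comparative statements, as the officer does above. Lipnowski and Ravid (2020) characterise the sender's best payoff as a quasiconcave envelope. Our Lemma 1 is their securability argument, and Theorem 2 evaluates their envelope for power means of independent choices. The independence restriction in Proposition 2 parallels the zero-covariance condition of Corrao and Dai (2026). Lipnowski and Mathevet (2018) study disclosure to agents with belief-dependent utility.

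Finally, slow rates under identification at infinity are familiar from Khan and Tamer (2010). To our knowledge, the equilibrium characterisation, the observational equivalences and the rate below are new.

## 3 Binary-Choice Peer Effects Model with Cheap Talk

### 3.1 Setting

There are $N$ agents on an undirected, unweighted network without self-links. Agent $i$ has neighbours $N_i$ and degree $d_i\ge1$, and chooses $y_i\in\{0,1\}$. For $q\in[0,1]^d$, the CES norm is

$$M_\beta(q)=\Big(\frac1d\sum_{j=1}^d q_j^\beta\Big)^{1/\beta},\qquad \beta\in[-\infty,\infty].$$

Limiting cases are defined by continuity. The norm is continuous, symmetric, monotone and homogeneous of degree one. It is convex for $\beta\ge1$, concave for $\beta\le1$, and non-decreasing in $\beta$.

Payoffs are those of Chadha (2026), with intrinsic utility $\alpha_i$, complementarity $\theta_1$ and conformity $\theta_2$. Write

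$$a_i=\alpha_i-\theta_2/2,\qquad \lambda(d)=\theta_1d+\theta_2,\qquad \lambda_i=\lambda(d_i).$$

**Assumption 1 (A1).** The shocks $\eta_i$ are i.i.d. with logistic distribution function $F$, and independent of the network and covariates. Every $\lambda_i$ is positive. An agent with beliefs $q_i=(q_{ij})_{j\in N_i}$ about her neighbours' adoption adopts if and only if

$$\eta_i\le a_i+\lambda_iM_\beta(q_i).\tag{1}$$

**Assumption 2 (A2).** A sender observes $\eta=(\eta_1,\dots,\eta_N)$ and sends each agent a private message $s_i$ from a finite set. He cannot commit, and his payoff is $\sum_i\omega_iy_i$ with every $\omega_i\ne0$. Agent $i$ observes the public information and $(\eta_i,s_i)$.

We maintain both assumptions unless stated otherwise. A promoter has $\omega_i>0$ and a rival has $\omega_i<0$. The signs play no role in the results.

**Definition 1 (Talk Equilibrium).** A talk equilibrium consists of message sets, a possibly random message rule, and measurable beliefs $q_i(\eta_i,s_i)$, with choices given by (1). Almost surely, $q_{ij}=\Pr(y_j=1\mid\eta_i,s_i)$ and the messages sent maximise the sender's payoff given $\eta$. The equilibrium is *silent* if each message set has one element.

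Silent equilibria are the rational expectations equilibria of Chadha (2026). Their choice probabilities solve $p_i=F(a_i+\lambda_iM_\beta(p_{N_i}))$, where $p_{N_i}=(p_j)_{j\in N_i}$.

### 3.2 Equilibrium Choice Probabilities

Fix $p\in(0,1)^d$ and let $Y$ have independent Bernoulli$(p_j)$ coordinates. A *signal* is a finitely valued random variable $s$, jointly distributed with $Y$. Its posterior is $q(s)=\mathbb E[Y\mid s]$.

**Definition 2 (Talk Interval).** $I_\beta(p)$ is the set of numbers $c$ for which some signal has $M_\beta(q(s))=c$ almost surely.

**Theorem 1 (Equilibria with Talk).**

(i) In every talk equilibrium, $y_1,\dots,y_N$ are independent given the public information.

(ii) A vector $\mathbf p\in(0,1)^N$ gives the choice probabilities of some talk equilibrium if and only if

$$\frac{F^{-1}(p_i)-a_i}{\lambda_i}\in I_\beta(p_{N_i})\qquad\text{for every }i.\tag{2}$$

*Proof.* Appendix A.1.

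*Remark.* In the equilibria constructed for (ii), the message to $i$ depends only on which of her neighbours intend to adopt. The same outcomes arise if these messages are exogenous signals about neighbours' shocks. None of our negative results therefore needs a strategic sender.

Computing $I_\beta(p)$ is a problem with $2^d$ states. The next theorem reduces it to the law of the number of adopters, $K=\sum_jY_j$. Let $\bar M_\beta(p)=\mathbb E M_\beta(Y)$ be the expected norm of realised choices. For $0\le l\le k\le d$ and $w\in[0,1]$, let

$$m_\beta(l,k,w)=M_\beta(\underbrace{1,\dots,1}_{l},\underbrace{w,\dots,w}_{k-l},\underbrace{0,\dots,0}_{d-k}).$$

A *pairing* writes the law of $K$ as a finite mixture of pieces $(1-w)\delta_l+w\delta_k$ with $l\le k$. The *value* of such a piece is $m_\beta(l,k,w)$.

**Theorem 2 (The Talk Interval).** $I_\beta(p)$ is the closed interval with endpoints $M_\beta(p)$ and $T_\beta(p)$, where $T_\beta(p)$ lies between $M_\beta(p)$ and $\bar M_\beta(p)$. Furthermore:

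(i) For $\beta\ge1$, $T_\beta(p)$ is the largest $c$ such that some pairing has all values at least $c$. For $\beta\le1$, it is the smallest $c$ such that some pairing has all values at most $c$.

(ii) $T_\beta(p)=\bar M_\beta(p)$ if $\beta=\pm\infty$, or if $0<\beta<\infty$ and $\mathbb EK^{1/\beta}\le1$. In particular,

$$I_\infty(p)=\Big[\max_jp_j,\ 1-\prod_j(1-p_j)\Big],\qquad I_{-\infty}(p)=\Big[\prod_jp_j,\ \min_jp_j\Big].$$

(iii) $I_\beta(p)$ is a single point if and only if $\beta=1$ or $d=1$.

*Proof.* Appendix A.2.

*Remark.* For each $(l,k)$, the admissible $w$ in (i) form an interval. Testing a given $c$ is therefore a linear programme with $O(d^2)$ variables. For $\beta\ge1$, the condition in (ii) holds whenever an agent expects at most one neighbour to adopt. Talk then fills the whole gap between the belief-based norm and its expected-utility counterpart.

### 3.3 Multiplicity

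Definition 2 applies to any norm $M:[0,1]^d\to[0,1]$. Call $M$ *talk-proof* if its talk interval is a single point at every $p\in(0,1)^d$.

**Proposition 1 (Only Averages Are Talk-Proof).**

(i) Let $M$ be continuous, monotone and homogeneous of degree one, with $M(\mathbf 1)=1$. Then $M$ is talk-proof if and only if it is a weighted average.

(ii) If $\beta\ne1$ and some agent has at least two neighbours, there is a continuum of equilibrium vectors $\mathbf p$.

*Proof.* Appendix A.3.

The norms in (i) are those of Assumption 1 in Boucher et al. (2024), whose properties drive Chadha's uniqueness proof. By (ii), no upper bound on the strength of peer effects extends that theorem to the game with talk.

Other sources of information might produce further outcomes with independent choices. The next result limits them.

**Proposition 2 (General Information).** Replace A2 by any information structure in which each agent knows her own shock and holds Bayesian beliefs. Suppose that choices are independent and that each norm $M_\beta(q_i)$ is independent of $\eta_i$. Then $(F^{-1}(p_i)-a_i)/\lambda_i$ lies between $M_\beta(p_{N_i})$ and $\bar M_\beta(p_{N_i})$.

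*Proof.* Appendix A.3.

Thus, when $\beta=1$ or Theorem 2(ii) applies to every agent, condition (2) is exact for this larger class as well.

## 4 Identification

### 4.1 Data Structure

A *configuration* is a network together with all agents' covariates. Intrinsic utility is linear in the covariates and includes an intercept or group effects, so the level of $a_i$ can vary separately from $\theta_2$. One equilibrium is played at each configuration, and it may differ across configurations.

By Theorem 1(i), the choice probabilities summarise the distribution of choices. The sharp identified set therefore consists of the parameters that satisfy A1 and (2) at every supported configuration.

### 4.2 Observational Equivalence

**Theorem 3 (Reversal of the Norm).** Let the data come from silent equilibria with parameters $(\theta_1,\theta_2,\beta_0)$. Suppose that all choice probabilities lie in $[\underline p,\bar p]$, where $0<\underline p<\bar p<1$.

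(i) **Any network.** Suppose $\theta_1\ge0$ and $\theta_1+\theta_2>0$. Every $\beta\in[-\infty,0)$ with $2^{1/|\beta|}\bar p^{\,2}\le\underline p$ belongs to the identified set, with the same $a_i$ and

$$(\theta_1',\theta_2')=(\theta_1+\zeta,\ \theta_2-\zeta),\qquad \zeta=(\bar p/\underline p-1)(2\theta_1+\theta_2).$$

(ii) **Linear data.** Suppose $\beta_0=1$, $\theta_2=0$ and $\bar p^{\,2}\le\underline p$. On any network, $\beta=+\infty$ also belongs to the identified set, with the same $a_i$ and $(\theta_1',\theta_2')=(\bar p\,\theta_1,(1-\bar p)\theta_1)$.

(iii) **Well-connected networks.** Let $b^*=\log\underline p/\log\bar p$. For every $\beta\notin[1/b^*,b^*]$ there is a $d_0=d_0(\beta,\underline p,\bar p)$ with the following property. If degrees are bounded and all at least $d_0$, then $\beta$ belongs to the identified set, with a different $\theta_2$ and intercept.

*Proof.* Appendix A.4.

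**Example.** Let villages be lines of three agents. Let a covariate, independent across agents, give $a_i\in\{-2.1,-1.8,-1.5\}$. Set $\theta_1=\theta_2=0.1$ and $\beta_0=491.5$, the pooled estimate in Chadha (2026). This design satisfies the conditions of Theorem 3(ii) in that paper, so it is point identified under silence.

All choice probabilities lie in $[F(-2.1),F(-1.2)]\subset[0.10,0.25]$. Since $2^{2/3}(0.25)^2<0.10$, part (i) shows that every $\beta\le-1.5$ generates the same data with $(\theta_1',\theta_2')=(0.55,-0.35)$. The norm changes from max-leaning to min-leaning, and conformity changes sign. Both parameter vectors have $0<\lambda_i<1$, so both meet Chadha's sufficient condition for a unique silent equilibrium.

*Remark.* The equivalences hold configuration by configuration. Randomised subsidies cannot break them while probabilities stay in $[\underline p,\bar p]$. One conclusion does survive. Talk adds no distributions of choices when $\beta=1$, so any valid test of the linear norm remains valid. A rejection need not reveal the direction of the non-linearity.

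## 5 Estimation

The equivalences above keep choice probabilities away from zero and one. Talk about a neighbour whose choice is nearly certain has little effect, so unbounded covariates can restore identification. We now measure how much they help.

**Assumption 3 (A3).** The networks are non-random, with degrees at most $\bar d$ for all $N$. Moreover $a_i=a+\gamma x_i$, where $\gamma>0$ and the $x_i$ are i.i.d. standard normal. The econometrician observes the network and $(x_i,y_i)_{i\le N}$.

As before, the equilibrium may depend on the covariates. Define

$$r_N=\exp\big(-\gamma\sqrt{2\log N}\big).$$

**Theorem 4 (Minimax Rate).** Suppose A1–A3 hold.

(i) **Lower bound.** Fix $(a,\gamma,\theta_1,\theta_2)$ and $\beta_0\in(1,\infty)$. There is a $c>0$ such that silent equilibria at $\beta_0$ and suitable talk equilibria at $\beta_N=\beta_0-2cr_N$ generate laws $\mathbb P_N$ and $\mathbb P_N'$ of the data whose total variation distance tends to zero. Hence every estimator satisfies

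$$\liminf_{N\to\infty}\ \max\Big\{\mathbb P_N\big(|\hat\beta-\beta_0|\ge cr_N\big),\ \mathbb P_N'\big(|\hat\beta-\beta_N|\ge cr_N\big)\Big\}\ge\frac12 .$$

(ii) **Upper bound.** Suppose that, for some $\kappa>0$, at least $\kappa N$ components of the network are lines of three agents. Let $(a,\gamma,\theta_1,\theta_2,\beta)$ be an unknown point of a known compact set $\Theta\subset\mathbb R^5$ on which $\gamma>0$, $\beta\ge1$ and $\lambda(1),\lambda(2)\in(0,4)$. There are an estimator and a constant $C$ such that $|\hat\beta-\beta|\le Cr_N$ with probability tending to one, uniformly over $\Theta$ and over talk equilibria.

*Proof.* Appendix A.5.

*Remark.* In the simulations of Chadha (2026), intrinsic utility is Gaussian with standard deviation $\sqrt{0.17}$. Starting from $N=4{,}000$, halving $N^{-1/2}$ takes 16,000 observations, while halving $r_N$ takes about 15 million. This compares rates and is not a finite-sample error bound.

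## 6 Optimal Targeting

The planner in Chadha (2026) raises $a_i$ by public subsidies $\tau_i\ge0$, subject to $\sum_i\tau_i=B$. Under a max-leaning norm, talk can achieve at no cost what subsidies achieve only with a budget proportional to the population.

**Proposition 3 (Talk against Subsidies).** Let $\beta\in(1,\infty]$, $2\le d_i\le\bar d$ and $|a_i|\le\bar a$. Suppose $0<\lambda(d)<4$ for $2\le d\le\bar d$. There is a $b>0$, depending only on $(\beta,\theta_1,\theta_2,\bar d,\bar a)$, such that some unsubsidised talk equilibrium has strictly higher mean adoption than the silent equilibrium under any allocation with $B\le bN$.

*Proof.* Appendix A.6.

For an illustration, take identical agents of degree six, the maximum norm, and Chadha's pooled estimates $(\theta_1,\theta_2)=(0.053,2.064)$. Setting $a_i=-1.972$ makes silent adoption equal the sample rate of 17.4%. By Theorems 1 and 2, any solution of

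$$p=F\big(-1.972+2.382\,[1-(1-p)^6]\big)$$

is a talk equilibrium, and one solution is $p\approx0.60$. This is a stylised calculation with a fully informed sender, not a forecast for the villages. Under a linear norm the same sender would achieve nothing.

## 7 Concluding Remarks

With a linear norm, ruling out talk by an informed and interested party has no effect on predicted choices. With any other CES norm it is a substantive restriction, and correlations in choices cannot test it. Without it, uniqueness fails, the direction of the curvature can be unidentified, and root-$N$ estimation of a max-leaning curvature is impossible under Gaussian covariates.

Our econometric results leave equilibrium selection unrestricted. A known selection rule, or data on beliefs, could be more informative. We have not determined the minimax rate for $\beta<1$, nor shown that the lower bound is attained on networks other than those in Theorem 4(ii).

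## References

Bergemann, D. and S. Morris (2013). Robust predictions in games with incomplete information. *Econometrica* 81(4).

Boucher, V., M. Rendall, P. Ushchev and Y. Zenou (2024). Toward a general theory of peer effects. *Econometrica* 92(2).

Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. *Review of Economic Studies* 68(2).

Canen, N., J. Schwartz and K. Song (2020). Estimating local interactions among many agents who observe their neighbors. *Quantitative Economics* 11(3).

Chadha, S. (2026). When the norm is wrong: Social norm misspecification and targeting with an application to microfinance adoption. arXiv:2611.12255.

Chakraborty, A. and R. Harbaugh (2010). Persuasion by cheap talk. *American Economic Review* 100(5).

Corrao, R. and Y. Dai (2026). The bounds of mediated communication. arXiv:2303.06244, June 2026 version.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36(1).

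Grieco, P. (2014). Discrete games with flexible information structures: An application to local grocery markets. *RAND Journal of Economics* 45(2).

Hillestad, R. and S. Jacobsen (1980). Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization* 6.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78(6).

Lambotte, M. (2025). Peer effects in binary outcomes: Strategic complementarity and taste for conformity with endogenous networks. *Journal of Applied Econometrics* 40(6).

Lee, L.-f., J. Li and X. Lin (2014). Binary choice models with social network under heterogeneous rational expectations. *Review of Economics and Statistics* 96(3).

Lipnowski, E. and L. Mathevet (2018). Disclosure to a psychological audience. *American Economic Journal: Microeconomics* 10(4).

Lipnowski, E. and D. Ravid (2020). Cheap talk with transparent motives. *Econometrica* 88(4).

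Magnolfi, L. and C. Roncoroni (2023). Estimation of discrete games with weak assumptions on information. *Review of Economic Studies* 90(4).

Tchuente, G. (2026). Who matters to whom? Identifying peer effects with propagation geometry. arXiv:2602.23594.

## Appendix A: Proofs of Main Results

Write $\pi$ for the law of $Y$. A signal is equivalent to a finite mixture $\pi=\sum_s\rho_s\mu_s$ with $\rho_s>0$, where $\mu_s$ is the law of $Y$ given $s$. The posterior $q(s)$ is the mean of $\mu_s$.

### A.1 Equilibria

**Lemma 1 (Levelling).** Let $M$ be a continuous norm with talk interval $I(p)$. If $c\ge M(p)$ and some signal has $M(q(s))\ge c$ for all $s$, then $c\in I(p)$. The same holds with both inequalities reversed. Moreover, $I(p)$ is a compact interval containing $M(p)$.

*Proof.* A constant signal gives $M(p)\in I(p)$. If $c\ne M(p)$, continuity gives $t_s\in(0,1]$ with $M(p+t_s(q(s)-p))=c$. Give the laws $\pi+t_s(\mu_s-\pi)$ weights proportional to $\rho_s/t_s$. They average to $\pi$, because $\sum_s\rho_s(\mu_s-\pi)=0$, and each of their means has norm $c$.

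It follows that $I(p)$ is an interval. By Carathéodory's theorem, $2^d$ realisations always suffice. Taking convergent subsequences of the weights and laws shows that $I(p)$ is closed. ∎

*Proof of Theorem 1.* Let $\sigma_i(\eta_i,s)$ be the choice prescribed by (1) after message $s$. The sender's payoff is separable across messages. So, almost surely, $y_i=\max_s\sigma_i(\eta_i,s)$ if $\omega_i>0$, and $y_i=\min_s\sigma_i(\eta_i,s)$ if $\omega_i<0$. In either case $y_i$ is a function of $\eta_i$ alone, which proves (i). Since norms lie in $[0,1]$, each $p_i$ lies in $(0,1)$.

*Necessity of (2).* The vector $y_{N_i}$ is independent of $\eta_i$ and has the product law with mean $p_{N_i}$. Hence, for almost every $e$, conditional on $\eta_i=e$, the message $s_i$ is a signal with posterior $q_i(e,\cdot)$.

Put $t=(e-a_i)/\lambda_i$ and write $I_\beta(p_{N_i})=[c^-,c^+]$. If $y_i=1$ at $e$, every posterior has norm at least $t$, so $t\le c^+$ by Lemma 1. Likewise, if $y_i=0$ at $e$, then $t\ge c^-$. Therefore

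$$F(a_i+\lambda_ic^-)\le p_i\le F(a_i+\lambda_ic^+),$$

which is (2).

*Sufficiency.* Let $c_i$ be the left side of (2), and put $\hat y_j=1\{\eta_j\le F^{-1}(p_j)\}$. For each $i$, take a signal about $\hat y_{N_i}$ whose posteriors all have norm $c_i$, and use its realisations as her message set. The sender draws $s_i$ from its conditional law given $\hat y_{N_i}$, using independent randomness, and the agent believes $q(s_i)$.

By (1), she chooses $\hat y_i$ after every message, so the sender is indifferent. Her beliefs are correct because $\eta_i$ is independent of $(s_i,\hat y_{N_i})$. ∎

### A.2 The Talk Interval

**Lemma 2 (Local Signals).** Let $M$ be as in Proposition 1(i). For all sufficiently small $v\in\mathbb R^d$, uniformly for $p$ in a compact subset of $(0,1)^d$,

$$c:=\tfrac12\,[M(p+v)+M(p-v)]\in I(p).$$

*Proof.* We have $M(q)\ge\min_jq_j$, so $M$ is positive near $p$. Put $q^\pm=(p\pm v)\,c/M(p\pm v)$. Both vectors have norm $c$, and they average to $p$ under the weights $M(p\pm v)/(2c)$. They tend to $p$ uniformly as $v\to0$. Define

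$$\mu_q(y)=\pi(y)\Big[1+\sum_j\frac{(q_j-p_j)(y_j-p_j)}{p_j(1-p_j)}\Big].$$

For $q$ near $p$, this is a probability law with mean $q$. It is affine in $q$ and $\mu_p=\pi$. Hence $\mu_{q^+}$ and $\mu_{q^-}$ average to $\pi$ under the same weights. ∎

The next two lemmas are classical, and we include their proofs for completeness. The first is the edge property of reverse convex programming (Hillestad and Jacobsen, 1980). The second is a form of the monotonicity theorem of Efron (1965).

**Lemma 3 (Two States Suffice).** Let $f$ be a real convex function on a finite-dimensional probability simplex. Any $\mu$ with $f(\mu)\ge c$ is a finite mixture of laws $\nu$ that have at most two atoms and satisfy $f(\nu)\ge c$.

*Proof.* If $\mu$ has at least three atoms, it lies in the relative interior of a face of dimension at least two. The restriction of $f$ to that face has a subgradient at $\mu$. Choose a line through $\mu$, within the face, orthogonal to this subgradient. Then $f\ge c$ along the line. Its two endpoints in the face have fewer atoms than $\mu$, and $\mu$ is a mixture of them. Conclude by induction on the number of atoms. ∎

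**Lemma 4 (Nested Adopters).** For $l\le k$, there are random sets $A\subseteq B$ such that $1_A$ has the law of $Y$ given $K=l$, and $1_B$ has the law of $Y$ given $K=k$.

*Proof.* Couplings can be composed, so it suffices to treat consecutive counts. We use induction on $d$, the case $d=1$ being trivial. Let $o_j=p_j/(1-p_j)$, and let $e_n$ be the $n$th elementary symmetric polynomial in $o_2,\dots,o_d$, with $e_{-1}=e_d=0$. Then

$$\Pr(Y_1=1\mid K=n)=\frac{o_1e_{n-1}}{o_1e_{n-1}+e_n}.$$

This is non-decreasing in $n$, because Newton's inequalities give $e_{n-1}e_{n+1}\le e_n^2$. Couple the first coordinates monotonically. The counts required of the other coordinates are then equal, or consecutive in the same order. Use identical draws in the first case and the induction hypothesis in the second. ∎

*Proof of Theorem 2.* For $\beta\ge1$ and any signal, Jensen's inequality gives

$$M_\beta(p)\le\mathbb EM_\beta(q(s))\le\bar M_\beta(p).$$

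The inequalities reverse for $\beta\le1$. With Lemma 1, this proves the opening statement.

*Part (i).* Take $\beta\ge1$, and suppose a pairing has all values at least $c$. Draw a piece $(l,k,w)$ according to its weight, and then draw $A\subseteq B$ from Lemma 4. Set $Y=1_B$ with probability $w$, and $Y=1_A$ otherwise. Both the count and the profile given the count have the correct laws, so $Y\sim\pi$.

Let the signal reveal the piece and $(A,B)$. Its posterior is $1$ on $A$, $w$ on $B\setminus A$ and $0$ elsewhere, so its norm is $m_\beta(l,k,w)\ge c$. Lemma 1 gives $c\le T_\beta(p)$.

Conversely, take a signal whose posteriors all have norm $T_\beta(p)$. Apply Lemma 3 to each $\mu_s$, with $f(\mu)$ the norm of the mean of $\mu$. This writes $\pi$ as a mixture of laws $(1-w)\delta_{1_A}+w\delta_{1_B}$ whose means have norm at least $T_\beta(p)$. Label the sets so that $l=|A|\le|B|=k$.

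The mean of such a law equals $1-w$ on $A\setminus B$ and $w$ on $B\setminus A$. Match each element of $A\setminus B$ to a distinct element of $B\setminus A$. Since $(1-w,w)$ is a mixture of $(1,0)$ and $(0,1)$, convexity and symmetry show that replacing a matched pair by $(1,0)$ does not lower the norm. After all replacements, there are $l$ ones and $k-l$ entries equal to $w$, and the rest are zero. Thus $m_\beta(l,k,w)\ge T_\beta(p)$, and the induced laws of $K$ form the required pairing.

For $\beta\le1$, apply the same arguments to the convex function $-M_\beta$.

*Part (ii).* Let $0<\beta\le\infty$ and $c=\bar M_\beta(p)$. For finite $\beta$, the hypothesis gives $c=d^{-1/\beta}\mathbb EK^{1/\beta}\le d^{-1/\beta}\le M_\beta(y)$ for every profile $y\ne0$. For $\beta=\infty$, we have $c\le1=M_\beta(y)$ for every such profile.

Use one realisation for each $y\ne0$, with probability $\pi(y)M_\beta(y)/c$. Its posterior law puts mass $c/M_\beta(y)$ on $y$ and the rest on $0$. The probabilities sum to one, and each $y\ne0$ receives total mass $\pi(y)$, so the mixture is $\pi$. By homogeneity, every posterior has norm $c$.

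The case $\beta=-\infty$ follows by applying the case $\beta=\infty$ to $\mathbf 1-Y$.

*Part (iii).* If $\beta=1$ or $d=1$, then $\bar M_\beta=M_\beta$. Now let $d\ge2$. For $\beta=\pm\infty$, the intervals in (ii) have positive length. For finite $\beta\ne1$, with $w_1=p_1^\beta/\sum_jp_j^\beta$,

$$\frac{\partial^2M_\beta}{\partial p_1^2}=(\beta-1)\,M_\beta(p)\,\frac{w_1(1-w_1)}{p_1^2},$$

which has the strict sign of $\beta-1$. Apply Lemma 2 with $v$ a small non-zero multiple of the first unit vector. ∎

The last step also proves the following fact, which we use twice.

**Selection property.** Let $\beta\ne1$ and $d\ge2$. On any compact cube in $(0,1)^d$, there is a continuous function $U(p)\in I_\beta(p)$ such that $U-M_\beta$ has the strict sign of $\beta-1$.

### A.3 Multiplicity and General Information

*Proof of Proposition 1.* (i) For a weighted average, $\mathbb EM(q(s))=M(p)$, so the norm is talk-proof.

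Conversely, let $M$ be talk-proof. Lemma 2 gives $M(p+v)+M(p-v)=2M(p)$ for every interior $p$ and all small $v$. On a segment in $(0,1)^d$, subtract from $M$ the affine function that agrees with it at the endpoints. If the difference had a positive maximum, the midpoint identity would fail at its leftmost maximiser. A negative minimum is excluded in the same way. So $M$ is affine. Homogeneity, monotonicity and $M(\mathbf 1)=1$ make it a weighted average.

(ii) Take $i$ with $d_i\ge2$, and take $U$ from the selection property on the cube with side $[\min_jF(a_j),\max_jF(a_j+\lambda_j)]$. For $t\in[0,1]$, replace $i$'s norm in the silent system by $(1-t)M_\beta+tU$. Brouwer's theorem gives a fixed point, which satisfies (2). Since $U$ never equals $M_\beta$, the $i$th equation recovers $t$ from the fixed point. Different values of $t$ therefore give different vectors. ∎

*Proof of Proposition 2.* Agent $i$ knows $y_i$, and $y_i$ is independent of $y_{N_i}$. By iterated expectations, $\mathbb E[q_i\mid y_i]=p_{N_i}$. For $\beta\ge1$, two applications of Jensen's inequality give

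$$M_\beta(p_{N_i})\le\mathbb E[M_\beta(q_i)\mid y_i]\le\mathbb E[M_\beta(y_{N_i})\mid y_i]=\bar M_\beta(p_{N_i}).$$

The inequalities reverse for $\beta\le1$. Let $Z=a_i+\lambda_iM_\beta(q_i)$, and let $z^-\le z^+$ be the values of this index at the two bounds. Then $\mathbb E[Z\mid y_i]\in[z^-,z^+]$. Since $Z$ is independent of $\eta_i$, we also have $\Pr(y_i=1\mid Z)=F(Z)$.

Convexity of the exponential gives, for all $z$ and $z_0$,

$$F(z_0)(1-F(z))(z-z_0)\le F(z)-F(z_0)\le(1-F(z_0))F(z)(z-z_0).$$

Setting $z=Z$ and taking expectations,

$$p_i-F(z^-)\ge F(z^-)\,\mathbb E[(1-y_i)(Z-z^-)]\ge0,$$

$$p_i-F(z^+)\le(1-F(z^+))\,\mathbb E[y_i(Z-z^+)]\le0.$$

Hence $F^{-1}(p_i)\in[z^-,z^+]$. ∎

### A.4 Identification

*Proof of Theorem 3.* Fix a configuration and an agent of degree $d$ with neighbour probabilities $p$. Her index is $a_i+\lambda(d)M_{\beta_0}(p)$. Let $c$ be the left side of (2) under the alternative parameters. We must show that $c\in I_\beta(p)$.

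*Part (i).* Put $R=\bar p/\underline p$. Then $c=M_{\beta_0}(p)/k_d$, where

$$k_d=\frac{\theta_1'd+\theta_2'}{\lambda(d)}=1+(R-1)(d-1)\frac{\lambda(2)}{\lambda(d)}.$$

For $d=1$ we have $k_1=1$, and the claim holds. For $d\ge2$, the sign restrictions give $\lambda(2)\le\lambda(d)\le(d-1)\lambda(2)$. Hence

$$R\le k_d\le1+(R-1)(d-1)\le R^{d-1}.$$

The lower bound gives $c\le\bar p/R=\underline p\le M_\beta(p)$. The upper bound, together with $1/R\ge2^{1/|\beta|}\bar p$ and $2^{d-1}\ge d$, gives

$$c\ge(\min_jp_j)\,\big(2^{1/|\beta|}\bar p\big)^{d-1}\ge d^{1/|\beta|}\prod_jp_j .$$

By Theorem 2(ii), some signal has $\min_jq_j(s)=\prod_jp_j$ for all $s$. For $\beta<0$ we have $M_\beta(q)\le d^{1/|\beta|}\min_jq_j$, so all its posteriors have norm at most $c$. Lemma 1 gives $c\in I_\beta(p)$.

*Part (ii).* Put $S=\sum_jp_j$. Then $c=S/(1+(d-1)\bar p)$. Every $p_j$ is at least $\bar p^{\,2}\ge\bar p\max_kp_k$, so $S\ge(1+(d-1)\bar p)\max_kp_k$. Thus $c\ge\max_kp_k$.

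Also $\mathbb EK^2=S+\sum_{j\ne k}p_jp_k\le S(1+(d-1)\bar p)$. By the Cauchy–Schwarz inequality,

$$1-\prod_j(1-p_j)=\Pr(K\ge1)\ge S^2/\mathbb EK^2\ge c.$$

Theorem 2(ii) gives $c\in I_\infty(p)$.

*Part (iii).* We first find $c^-<c^+$ such that $[c^-,c^+]\subseteq I_\beta(p)$ for all large $d$ and all $p\in[\underline p,\bar p]^d$.

Given a set of *good* profiles with probability $1-\varepsilon>0$, consider the following signal. If $Y$ is good, announce $Y$. Otherwise announce an independent draw from $\pi$ conditioned on being good. Given any announcement $y$, it is true with probability $1-\varepsilon$. Hence

$$(1-\varepsilon)y\le q\le(1-\varepsilon)y+\varepsilon\mathbf 1.$$

If $\beta>b^*$, then $\bar p<\underline p^{1/\beta}$. Choose $u\in(0,\underline p)$ and $c^\pm$ with $\bar p<c^-<c^+<u^{1/\beta}$. Call a profile good if $K\ge ud$. Chebyshev's inequality gives $\varepsilon\to0$ as $d\to\infty$, uniformly in $p$. For large $d$, every posterior satisfies $M_\beta(q)\ge(1-\varepsilon)u^{1/\beta}\ge c^+$, while $M_\beta(p)<c^-$. Lemma 1 applies.

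If $\beta<1/b^*$, choose $b\in(\max\{\beta,0\},1/b^*)$, so that $\bar p^{1/b}<\underline p$. Choose $u>\bar p$ and $c^\pm$ with $u^{1/b}<c^-<c^+<\underline p$. Call a profile good if $K\le ud$. Again $\varepsilon\to0$ uniformly. For large $d$, every posterior satisfies $M_\beta(q)\le M_b(q)\le(u+\varepsilon^b)^{1/b}\le c^-$, while $M_\beta(p)>c^+$. Lemma 1 applies.

Finally, let $c^*=(c^-+c^+)/2$. Raise $\theta_2$ by $\zeta>0$ and lower every $a_i$ by $\zeta c^*$. Then

$$c=\frac{\lambda(d)M_{\beta_0}(p)+\zeta c^*}{\lambda(d)+\zeta},\qquad |c-c^*|\le\frac{\lambda(d)}{\zeta}.$$

Degrees are bounded, so one sufficiently large $\zeta$ puts $c$ in $[c^-,c^+]$ for all agents and configurations. ∎

### A.5 Estimation

The lower bound rests on the following estimate. Its linear dependence on $\varepsilon$ is what makes the rate sharp.

**Lemma 5 (Imitating a Nearby Curvature).** Let $0<\varepsilon\le1/2$ and $p\in[\varepsilon,1-\varepsilon]^d$. If $\beta$ is finite and

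$$1<\beta\le\beta_0\le\beta+\varepsilon\,(\beta-1)\,2^{-\beta-4}d^{-3},$$

then $M_{\beta_0}(p)\in I_\beta(p)$.

*Proof.* The claim is immediate if all $p_j$ are equal. Otherwise let $p_1$ be the largest coordinate and $p_2$ the smallest. Define

$$D=1-\frac{p_2}{p_1},\qquad \Phi(q)=\sum_jq_j^\beta,\qquad H=\beta(\beta-1)2^{-\beta-4}p_1^\beta D^2,$$

and let $g=d\,M_{\beta_0}(p)^\beta-\Phi(p)\ge0$. By Lemma 1, it suffices to find a signal whose posteriors all satisfy $\Phi(q)\ge\Phi(p)+g$.

*Bounding $g$.* For $b\ge1$, put $w_j=p_j^b/\sum_kp_k^b$. Each $w_j$, and also $1/d$, lies in $[w_2,w_1]$. Moreover $w_1-w_2\le1-(1-D)^b\le bD$. Using $\log t\le t-1$,

$$\frac{\partial\log M_b(p)}{\partial b}=\frac1{b^2}\sum_jw_j\log(dw_j)\le\frac d{b^2}\sum_j\Big(w_j-\frac1d\Big)^2\le d^2D^2 .$$

Integrate the derivative of $d\,M_b(p)^\beta$ over $b\in[\beta,\beta_0]$, using $M_b(p)\le p_1$. This gives

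$$g\le\beta d^3(\beta_0-\beta)p_1^\beta D^2\le\varepsilon H.\tag{3}$$

*The first posterior.* Since $\beta(\beta-1)2^{-\beta-4}\le1$, we have $g\le p_1^\beta D\le p_1^\beta-p_2^\beta$. So there is a $z\in[p_2,p_1]$ with $2z^\beta=p_1^\beta+p_2^\beta+g$. The vector $q^A=(z,z,p_3,\dots,p_d)$ satisfies $\Phi(q^A)=\Phi(p)+g$.

This vector is the mean of a mixture $\mu^A$ of the two product laws with means $(p_1,p_1,p_3,\dots,p_d)$ and $(p_2,p_2,p_3,\dots,p_d)$. Each of these differs from $\pi$ in one coordinate only, so it is at most $\pi/\varepsilon$ pointwise. Thus $\mu^B=(\pi-\varepsilon\mu^A)/(1-\varepsilon)$ is a probability law. Its mean is

$$q^B=p+\frac{\varepsilon}{1-\varepsilon}(p-q^A).$$

*The second posterior.* Taylor's formula in the first two coordinates gives

$$g+\nabla\Phi(p)\cdot(p-q^A)=\int_{p_2}^{p_1}\beta(\beta-1)t^{\beta-2}\,|t-z|\,dt\ \ge\ H.$$

For the inequality, restrict the integral to the upper half of $[p_2,p_1]$. There $t^{\beta-2}\ge2^{-\beta}p_1^{\beta-2}$. That half has length $p_1D/2$, so the integral of $|t-z|$ over it is at least $p_1^2D^2/16$.

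By convexity of $\Phi$ and (3),

$$\Phi(q^B)-\Phi(p)\ge\frac{\varepsilon}{1-\varepsilon}(H-g)\ge g .$$

The mixture $\pi=\varepsilon\mu^A+(1-\varepsilon)\mu^B$ is the required signal. ∎

*Proof of Theorem 4.* Write $L=\sqrt{2\log N}$, so that $r_N=e^{-\gamma L}$.

*Part (i).* By a union bound, the event $\mathcal E_N=\{\max_i|x_i|\le L\}$ has probability $1-O(1/L)$. The $\lambda_i$ are bounded, so on this event all equilibrium probabilities lie in $[c_1r_N,1-c_1r_N]$ for a constant $c_1>0$.

Let $\mathbb P_N$ be generated by the least silent equilibrium at $\beta_0$. Choose

$$c=c_1(\beta_0-1)2^{-\beta_0-6}\bar d^{-3}.$$

For large $N$ we have $\beta_N-1\ge(\beta_0-1)/2$. On $\mathcal E_N$, Lemma 5 then applies to every agent, with $\varepsilon=c_1r_N$ and $\beta=\beta_N$. By Theorem 1, some talk equilibrium at $\beta_N$ has the same choice probabilities, and therefore the same joint law of choices.

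Let $\mathbb P_N'$ use this equilibrium on $\mathcal E_N$, and the least silent equilibrium at $\beta_N$ elsewhere. The total variation distance is at most $\Pr(\mathcal E_N^c)\to0$.

Every estimate is at least $cr_N$ away from $\beta_0$ or from $\beta_N$. The two error probabilities therefore sum to at least one minus the total variation distance.

*Part (ii).* In each line, call the centre $i$, and label the ends $j$ and $l$ in a fixed way. Put

$$\bar\gamma=\max_\Theta\gamma,\qquad h=e^{-\bar\gamma L}\le r_N,\qquad t=L-5\bar\gamma.$$

All constants below are uniform over $\Theta$ and over equilibria.

Define three cells of lines, $A$, $B$ and $C$, indexed by $(x,e)=(0,0)$, $(1,0)$ and $(0,1)$ respectively. A line belongs to a cell if:

- $|x_i|\le h$ and $|x_j-x|\le h$;
- $x_l\le-t$ when $e=0$, and $x_l\ge t$ when $e=1$.

In each cell, $|p_l-e|=O(e^{-\gamma t})=O(r_N)$.

*Talk is negligible within a cell.* Every $c\in I_\beta(p_j,p_l)$ satisfies

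$$|c-M_\beta(p_j,e)|\le|p_l-e|.\tag{4}$$

The lower bound on $c$ holds because $c\ge M_\beta(p_j,p_l)$ and $M_\beta$ is 1-Lipschitz in the sup norm. For the upper bound with $e=0$, take expectations in $M_\beta(q)\le2^{-1/\beta}(q_j+q_l)$. For $e=1$, some posterior has $q_j\le p_j$, so $c\le M_\beta(p_j,1)$.

Consider the system

$$P=F\big(a+\lambda(2)M_\beta(Q,e)\big),\qquad Q=F\big(a+\gamma x+\lambda(1)P\big).\tag{5}$$

Since $F'\le1/4$, it defines a contraction in the sup norm, uniformly on $\Theta$. Its unique solution is continuous in the parameters. By (2) and (4), the pair $(p_i,p_j)$ of any line in the cell solves (5) up to $O(r_N)$. It is therefore within $O(r_N)$ of $(P,Q)$.

*Sampling error is negligible.* The Gaussian tail satisfies $N\Pr(x_l\ge t)\ge c_2e^{5\bar\gamma L}/L$ for large $N$. The number of lines in each cell is thus binomial with mean at least $c_3e^{3\bar\gamma L}/L$, where $c_2,c_3>0$ are constants. It exceeds half its mean with probability tending to one.

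Given the covariates, choices are independent by Theorem 1. On the event that the cells are this large, Chebyshev's inequality shows that the adoption shares of the $i$-agents and $j$-agents in each cell are within $h$ of their conditional means, except with probability $O(Le^{-\bar\gamma L})$. Hence, with probability tending to one, the vector $\hat v$ of these six shares is within $O(r_N)$ of

$$v=(P_A,Q_A,P_B,Q_B,P_C,Q_C).$$

*Recovering $\beta$.* With $k=2^{-1/\beta}\lambda(2)>0$, system (5) gives

$$F^{-1}(P_A)=a+kQ_A,\qquad F^{-1}(P_B)=a+kQ_B,\qquad F^{-1}(P_C)=a+k\,(1+Q_C^\beta)^{1/\beta}.$$

We have $Q_A\ne Q_B$, since otherwise $P_A=P_B$ and (5) would give $\gamma=0$. The first two equations therefore determine $(a,k)$ as smooth functions of $v$.

For $Q\in(0,1)$, the function $b\mapsto(1+Q^b)^{1/b}$ maps $(0,\infty)$ onto $(1,\infty)$ and has a strictly negative derivative. By the implicit function theorem, the third equation gives $\beta=\Psi(v)$, where $\Psi$ is continuously differentiable on an open set containing the compact set of possible $v$.

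Set $\hat\beta=\Psi(\hat v)$, and $\hat\beta=1$ if this is undefined. Then $|\hat\beta-\beta|=O(r_N)$ with probability tending to one. ∎

### A.6 Optimal Targeting

*Proof of Proposition 3.* Put $\rho=\max_{2\le d\le\bar d}\lambda(d)/4<1$. The silent system is a $\rho$-contraction in the sup norm. Let $\mathbf p(\tau)$ be its solution under subsidies $\tau$, and let $\mathbf p^*=\mathbf p(0)$.

*Gain from talk.* For each degree, take $U$ from the selection property on the cube with side $[F(-\bar a),F(\bar a+4)]$. By compactness, $U\ge M_\beta+\delta$ for some $\delta>0$ common to all degrees.

The map with coordinates $F(a_i+\lambda_iU(p_{N_i}))$ sends the box $\{\mathbf p^*\le\mathbf p\le F(\bar a+4)\mathbf 1\}$ into itself. Brouwer's theorem gives a fixed point, which is a talk equilibrium by Theorem 1. It satisfies

$$p_i\ge F\big(a_i+\lambda_i(M_\beta(p^*_{N_i})+\delta)\big)\ge p_i^*+g$$

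for a $g>0$ that depends only on the listed constants.

*Gain from subsidies.* The differences $\Delta_i=|p_i(\tau)-p_i^*|$ satisfy

$$\Delta_i\le\tau_i/4+\rho\max_{j\in N_i}\Delta_j.$$

Put $h=(1-\rho)g$. At most $B/h$ agents have $\tau_i>h$. By induction on $n$, an agent at distance at least $n$ from all of them has $\Delta_i\le g/4+\rho^n$. At most $\bar d^{\,n}B/h$ agents are closer.

Choose $n$ with $\rho^n\le g/4$. The mean gain from subsidies is then at most $g/2+\bar d^{\,n}B/(hN)$. This is below $g$ whenever $B\le bN$, with $b=gh/(4\bar d^{\,n})$. ∎
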